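# Superconvergence of the Enriched Crouzeix–Raviart Dirichlet Boundary Control on Meshes of Period Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Crouzeix–Raviart method of Chowdhury and Garg for box constrained Dirichlet boundary control of the Poisson equation on a convex polygon. It enriches a piecewise constant control to the continuous piecewise linear function with the same edge means. We show that the enrichment operator has norm of order $h^{-1}$, and that this instability improves the accuracy. Let the desired state lie in $W^{1,q}$, $q>2$, and let the meshes be quasi-uniform and repeat after two boundary edges near the boundary, as uniform bisection meshes do. Then the enriched control converges in $L_2$ with order $\min\{3/2,\pi/\omega-1/2\}$, where $\omega$ is the largest angle, with one logarithm if $\omega=\pi/2$. Examples show that on such meshes the conforming linear method, and every uniformly bounded linear enrichment that preserves edge means, can be limited to first order. For period three the enriched control itself can be of exactly first order.

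**Keywords:** Dirichlet boundary control, Crouzeix–Raviart element, enrichment, superconvergence, newest vertex bisection

**AMS subject classification:** 65N30, 65N15, 65N12, 49M25

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon with boundary $\Gamma$ and largest interior angle $\omega$, and put $\lambda=\pi/\omega>1$. Given $f,y_d\in L_2(\Omega)$, $\alpha>0$ and real numbers $u_a<u_b$, we minimize
$$J(y,u)=\frac12\int_\Omega|y-y_d|^2\,dx+\frac\alpha2\int_\Gamma|u|^2\,ds \tag{1.1}$$
over $U_{ad}=\{u\in L_2(\Gamma):u_a\le u\le u_b\}$, subject to
$$-\Delta y=f\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma. \tag{1.2}$$

The analysis of conforming linear elements for this problem began with Casas and Raymond [6]. The best known orders on quasi-uniform meshes of polygons are those of Apel, Mateos, Pfefferer and Rösch [1]. For $y_d\in W^{1,q}(\Omega)$, $q>2$, and a control with finitely many kinks, they obtain every order below $\min\{1,\lambda-1/2\}$. Following [9], they raise this to every order below $\min\{3/2,\lambda-1/2\}$ on $O(h^2)$-irregular meshes, where neighbouring triangles nearly form parallelograms. Conditions of this type also underlie the superconvergence theory of the Crouzeix–Raviart (CR) element [12]. Meshes generated by bisection do not satisfy them. Higher orders are available on meshes graded towards the boundary [15].

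Chowdhury and Garg [7] use CR states and piecewise constant controls $u_h$. If the number of boundary edges is odd, there is exactly one continuous piecewise linear function $\tilde P_1u_h$ with edge means $u_h$, and their discrete cost penalizes this enriched control. They state that $\tilde P_1$ is bounded uniformly in $h$. From this they derive order $1/2$ for $u_h$ and an $H^{1/2}(\Gamma)$ bound for $\tilde P_1u_h$. The later paper [8] drops the enrichment.

In fact $\|\tilde P_1\|$ has order $h^{-1}$ (Lemma 3.2), so we use none of the estimates of [7]. We ask what this unbounded operator does to the method, and how fast the enriched control converges. All our meshes are quasi-uniform, and the answers are as follows.

1. **It does no harm.** Both conclusions of [7] remain true, and for $y_d\in W^{1,q}(\Omega)$ the orders of [1] for general meshes are attained (Theorem 5.2).
2. **It gains up to half an order.** Let $y_d\in W^{1,q}(\Omega)$, and let the mesh repeat after two boundary edges near $\Gamma$ (Definition 3.1). Then the error is $O(h^{\min\{3/2,\lambda-1/2\}})$, with a factor $|\log h|$ if $\lambda=2$. If $0\notin[u_a,u_b]$, it is $O(h^{3/2})$ on every convex polygon (Theorem 5.3). This covers uniform red refinement and conforming uniform bisection of any initial mesh. No $\varepsilon$ is lost, and nothing is assumed about the active set.
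3. **The gain is due to the instability.** There are polynomial data and such meshes for which the conforming method, or any uniformly bounded enrichment, is at best of first order. The period two cannot be replaced by three (Theorem 6.1).

The reason is that the error of the discrete normal derivative has size $h$ but oscillates with the mesh. The method sees only its integrals over pairs of adjacent edges, and for period two these are difference quotients along a symmetry of the mesh. Superconvergence of difference quotients and local averages goes back to Nitsche, Bramble and Schatz [14, 3]. Here the averaging is already part of the method, and it must be analysed on the boundary and up to the points where periodicity fails. Our mesh class does not contain all $O(h^2)$-irregular meshes.

## 2 Continuous Problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\Gamma$ for those of $L_2(\Gamma)$. On another set $D$, $\|\cdot\|_D$ is the $L_2$ norm and $|\cdot|_{k,D}$ is the $H^k$ seminorm. A prime denotes the derivative along $\Gamma$ in the direction of the counterclockwise unit tangent $\tau$. The distance to the set of corners is $r(x)$.

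The notation $a\lesssim b$ allows constants that depend on $\Omega$, the data and the mesh family, but not on $h$, which is taken sufficiently small.

### 2.1 Optimality System

Let $X=H^2(\Omega)\cap H^1_0(\Omega)$. For $\phi\in X$ we have $\|\phi\|_{H^2(\Omega)}\lesssim\|\Delta\phi\|$ and $\|\partial_n\phi\|_{H^{1/2}(\Gamma)}\lesssim\|\Delta\phi\|$; see [11] and [5, Lemma A.2]. The ultra weak solution of (1.2) is $y_f+Su$, where $y_f\in X$ solves $-\Delta y_f=f$, and the bounded operator $S:L_2(\Gamma)\to L_2(\Omega)$ is given by
$$(Su,\Delta\phi)=\langle u,\partial_n\phi\rangle\qquad\forall\,\phi\in X. \tag{2.1}$$

The unique optimal pair $(\bar y,\bar u)$ is characterized [6, 7] by
$$\theta\in X,\quad-\Delta\theta=\bar y-y_d,\qquad w=\alpha^{-1}\partial_n\theta,\qquad\bar u=\min\{u_b,\max\{u_a,w\}\}.$$
Put $\mu=w-\bar u$. Then $\bar u,\mu\in H^{1/2}(\Gamma)$, and
$$\langle\mu,u-\bar u\rangle=-\int_\Gamma|\mu|\,|u-\bar u|\,ds\qquad\forall\,u\in U_{ad}. \tag{2.2}$$

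### 2.2 Regularity of the Optimal Control

For orders above $1/2$ we assume
$$y_d\in W^{1,q}(\Omega)\quad\text{for some }q>2. \tag{R}$$
After decreasing $q$, we then have $\bar y\in W^{1,q}(\Omega)$ and $\theta=\theta_0+\theta_s$ with $\theta_0\in W^{3,q}(\Omega)$; see [6], [11, Chapter 5] and [1, Lemma 2.5]. The function $\theta_s$ is a linear combination of smoothly cut off corner singularities. These are $r^{\pi/\omega_j}\sin(\pi\varphi/\omega_j)$ at corners of angle $\omega_j>\pi/2$, and $r^2(\log r\sin2\varphi+\varphi\cos2\varphi)$ at right angles. Define
$$M(t)=\begin{cases}1,&\lambda>2,\\ \log(\mathrm e+1/t),&\lambda=2,\\ t^{\lambda-2},&\lambda<2.\end{cases}$$
Whenever $\theta_s=0$, we may take $M=1$ in all that follows.

The decomposition gives $|D^2\theta|\lesssim M(r)$ and $|D^3\theta_s|\lesssim r^{\lambda-3}$. Since $\nabla\theta$ vanishes at the corners, $w$ is continuous on $\Gamma$ and zero at the corners. It is $C^1$ on each open side, with $|w'|\lesssim M(r)$. For a small fixed $t_0$ we also have
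$$|\theta|_{3,\Omega\cap\{r>t\}}\lesssim M(t),\qquad0<t\le t_0. \tag{2.3}$$

A *contact point* is a point where $w\in\{u_a,u_b\}$. The next lemma replaces the usual assumption of finitely many kinks [1, 16]. It is related to Savaré's theorem on truncations [17].

**Lemma 2.1.** *Assume (R). Let $0<t\le t_0$, and let $J_i$ be finitely many disjoint closed segments in $\Gamma\cap\{r\ge t\}$. Then*
$$\sum_i(\operatorname{osc}_{J_i}\bar u')^2+\sum_{J_i\text{ contains a contact point}}\|w'\|^2_{L_\infty(J_i)}\lesssim M(t)^2 .$$

*Proof.* It suffices to treat one side of $\Omega$. Erect on the $J_i$ disjoint similar triangles $T_i\subset\bar\Omega$, of a shape depending only on $\Omega$. Morrey's inequality gives $\operatorname{osc}_{J_i}D^2\theta_0\lesssim|J_i|^{1-2/q}\|D^3\theta_0\|_{L_q(T_i)}$. By Hölder's inequality, the squares of these numbers have a bounded sum. The total variation of $D^2\theta_s$ on the part of the side where $r\ge t$ is $O(M(t))$. Hence
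$$\sum_i(\operatorname{osc}_{J_i}w')^2\lesssim M(t)^2. \tag{2.4}$$

Number consecutively the segments on which $w$ takes the value $u_a$. On the first one, $|w'|\lesssim M(t)$. For $i\ge2$, Rolle's theorem gives a zero of $w'$ in the convex hull $\hat J_i$ of $J_{i-1}\cup J_i$. Thus $\|w'\|_{L_\infty(J_i)}\le\operatorname{osc}_{\hat J_i}w'$. Apply (2.4) to the hulls with even $i$ and to those with odd $i$, and repeat for $u_b$. This bounds the second sum.

Finally, the essential oscillation of $\bar u'$ on $J_i$ is at most $2\|w'\|_{L_\infty(J_i)}$. If $J_i$ contains no contact point, it is also at most $\operatorname{osc}_{J_i}w'$. ∎

## 3 Preliminaries

We use the following notation.

- $\mathcal T_h$ is a conforming triangulation of $\Omega$ from a shape regular, quasi-uniform family with mesh size $h$. It has $N$ boundary edges, and $m_e$ is the midpoint of an edge $e$.
- $V_h$ is the CR space of piecewise linear functions that are continuous at the midpoints. The subspace $V_h^0$ consists of those vanishing at the boundary midpoints.
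- $W_h$ is the space of continuous piecewise linear functions, and $Z_h=W_h|_\Gamma$.
- $\phi_p\in Z_h$ is the hat function of a boundary vertex $p$, and $\omega_p$ is its support.
- $U_h$ is the space of edgewise constant functions on $\Gamma$, with $L_2$ projection $P_0$.
- $\nabla_h$ is the piecewise gradient, $a_{pw}(v,\chi)=(\nabla_hv,\nabla_h\chi)$, and $\operatorname{curl}\chi=(\partial_2\chi,-\partial_1\chi)$.
- $[\![\nabla\chi]\!]_e$ is the sum of the outer normal derivatives of $\chi\in W_h$ from the one or two triangles at $e$.
- $I_{CR}:H^1_0(\Omega)\to V_h^0$ preserves edge means. Thus $\nabla_hI_{CR}\phi$ is the trianglewise mean of $\nabla\phi$.

We shall often use that $\|v\|_\Gamma^2\simeq h\sum_pv(p)^2$ for $v\in Z_h$.

### 3.1 Two-Step Meshes

**Definition 3.1.** The family $\mathcal T_h$ is *two-step* if there are constants $0<\kappa\le1/2$ and $K>0$, and a finite set $\Sigma\subset\Gamma$ containing the corners, all independent of $h$, with the following property. Put $r_\Sigma=\operatorname{dist}(\cdot,\Sigma)$. For every $x\in\Gamma$ with $r_\Sigma(x)\ge Kh$:

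- $D=\Omega\cap B(x,\kappa r_\Sigma(x))$ is a half disc;
- all boundary edges in $\bar D$ have the same length $\ell$;
- $T+2\ell\tau\in\mathcal T_h$ for every triangle $T\in\mathcal T_h$ contained in $\bar D$.

No structure is required in the normal direction or away from $\Gamma$. We may enlarge $K$ freely. We call a boundary vertex $p$ *exceptional* if $r_\Sigma(p)<Kh$. There are $O(1)$ such vertices.

Uniform red refinements of any initial mesh are two-step, with $\Sigma$ the set of initial boundary vertices. So are conforming uniform refinements by newest vertex bisection. Indeed, each initial triangle then carries an affine image of a piece of the plane tiling generated by reflections of a right isosceles triangle. Along every line of that tiling the edges have equal length, and translation by two edges is a symmetry. Halving one boundary edge at a corner changes the parity of $N$ and preserves the two-step property.

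### 3.2 Enrichment Operator

**Lemma 3.2.** *If $N$ is odd, then $P_0:Z_h\to U_h$ is bijective, and its inverse $\tilde P_1$ has $L_2(\Gamma)$ operator norm $\|\tilde P_1\|\simeq h^{-1}$.*

*Proof.* Number the boundary vertices $p_0,\dots,p_N=p_0$, starting anywhere. If $z\in Z_h$ has edge means $u_0,\dots,u_{N-1}$, then $z(p_0)=\sum_i(-1)^iu_i$. This gives bijectivity and the upper bound. The values $z(p_i)=(-1)^i(N-2i)$ define an element of $Z_h$ with $u_i=(-1)^i$ and $\|z\|_\Gamma\gtrsim N$. ∎

### 3.3 The Consistency Term

Let $n_e$ be a unit normal of an edge $e$, and let $\tau_e$ be its rotation by $\pi/2$. For $\phi\in H^2$ define
$$b_e(\phi)=\int_e(\nabla\phi\cdot n_e)\,(x-m_e)\cdot\tau_e\,ds,\qquad G_\phi|_T=\frac1{|T|}\sum_{e\subset\partial T}b_e(\phi)\,\tau_{T,e},$$
where $\tau_{T,e}$ is the counterclockwise unit tangent of $\partial T$. The number $b_e$ does not depend on the choice of $n_e$, and it vanishes for affine $\phi$. By scaling,
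$$|b_e(\phi)|\lesssim h^2|\phi|_{2,T}\quad(e\subset\partial T),\qquad\|G_\phi\|_T\lesssim h|\phi|_{2,T}. \tag{3.1}$$
Integration by parts on each triangle gives
$$a_{pw}(\phi,v)+(\Delta\phi,v)=\langle P_0\partial_n\phi,v\rangle+(G_\phi,\nabla_hv)\qquad\forall\,v\in V_h. \tag{3.2}$$

Let $\mathbf q\in H^1(\Omega)^2$ satisfy $\mathbf q\cdot\tau=0$ on $\Gamma$, and denote its means over $T$ and $e$ by $\mathbf q_T$ and $\mathbf q_e$. Since $\sum_T\sum_{e\subset\partial T}b_e(\phi)\tau_{T,e}\cdot\mathbf q_e=0$, we have
$$|(G_\phi,\mathbf q)|=\Big|\sum_T\sum_{e\subset\partial T}b_e(\phi)\,\tau_{T,e}\cdot(\mathbf q_T-\mathbf q_e)\Big|\lesssim h^2\sum_T|\phi|_{2,T}|\mathbf q|_{1,T}. \tag{3.3}$$

## 4 Crouzeix–Raviart Analysis of the State and Adjoint Equations

For $\phi\in X$, let $\phi_h\in V_h^0$ solve $a_{pw}(\phi_h,v)=(-\Delta\phi,v)$ for all $v\in V_h^0$. Its discrete normal derivative $\partial_n^h\phi\in U_h$ is defined by
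$$\langle\partial_n^h\phi,v\rangle=a_{pw}(\phi_h,v)+(\Delta\phi,v)\qquad\forall\,v\in V_h.$$
Put
$$E=\partial_n^h\phi-P_0\partial_n\phi,\qquad d=\phi_h-I_{CR}\phi,\qquad\sigma=\nabla_hd+G_\phi.$$
By (3.2),
$$(\sigma,\nabla_hv)=\langle E,v\rangle\qquad\forall\,v\in V_h. \tag{4.1}$$

Testing with the CR basis shows that the piecewise constant field $\sigma$ has continuous normal components, and that $\sigma\cdot n=E$ on $\Gamma$. Hence there is $\psi\in W_h$ of mean zero with
$$\sigma=\operatorname{curl}\psi,\qquad E=\psi'.$$
Since $(\nabla_hd,\operatorname{curl}\chi)=0$ for $\chi\in W_h$, this function solves the discrete Neumann problem
$$(\nabla\psi,\nabla\chi)=-\sum_eb_e\,[\![\nabla\chi]\!]_e\qquad\forall\,\chi\in W_h, \tag{4.2}$$
with $b_e=b_e(\phi)$. This reduction follows the ideas of Marini [13] and of the discrete Helmholtz decomposition [2].

**Lemma 4.1.** *For arbitrary numbers $b_e$, the solution $\psi\in W_h$ of (4.2) with mean zero satisfies*
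$$\|\psi\|+h\|\nabla\psi\|+h^{1/2}\|\psi\|_\Gamma\lesssim\Big(\sum_eb_e^2\Big)^{1/2}.$$

*Proof.* Taking $\chi=\psi$ and using $\sum_e[\![\nabla\psi]\!]_e^2\lesssim h^{-2}\|\nabla\psi\|^2$ bounds the second term.

Let $-\Delta\Phi=\psi$ with $\partial_n\Phi=0$. By convexity, $|\Phi|_{2,\Omega}\lesssim\|\psi\|$. The Lagrange interpolant $\chi$ of $\Phi$ satisfies $\sum_e[\![\nabla\chi]\!]_e^2\lesssim|\Phi|_{2,\Omega}^2$, because the normal derivative of $\Phi$ has no jumps and vanishes on $\Gamma$. The identity
$$\|\psi\|^2=(\nabla\psi,\nabla(\Phi-\chi))-\sum_eb_e[\![\nabla\chi]\!]_e$$
now bounds the first term. The third follows from the discrete trace inequality. ∎

With (3.1) and an inverse estimate, we obtain for every $\phi\in X$
$$\|\psi\|_\Gamma+h\|E\|_\Gamma\lesssim h^{3/2}\|\Delta\phi\|. \tag{4.3}$$

For $u\in L_2(\Gamma)$, let $S_hu\in V_h$ have boundary edge means $P_0u$ and satisfy $a_{pw}(S_hu,v)=0$ for all $v\in V_h^0$. Then
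$$(S_hu,\Delta\phi)=\langle u,\partial_n^h\phi\rangle\qquad\forall\,\phi\in X. \tag{4.4}$$
Let $y_{f,h}\in V_h^0$ be the CR approximation of $y_f$. It satisfies the classical bound $\|y_f-y_{f,h}\|\lesssim h^2\|f\|$.

**Lemma 4.2.** *We have $\|S_hu\|\lesssim\|u\|_\Gamma$ for $u\in L_2(\Gamma)$, and $\|(S-S_h)v\|\lesssim h^{3/2}\|v'\|_\Gamma$ for $v\in H^1(\Gamma)$.*

*Proof.* The first bound follows from (4.3) and (4.4). For the second, (2.1) and (4.4) give
$$((S-S_h)v,\Delta\phi)=\langle\psi,v'\rangle+\langle\partial_n\phi-P_0\partial_n\phi,\,v-P_0v\rangle\lesssim h^{3/2}\|\Delta\phi\|\,\|v'\|_\Gamma .\qquad∎$$

Next we localize the error at a boundary point. Regularized weights and the absorption argument are standard in this context; compare [15]. With the weight centred at a single point of $\Gamma$, no logarithm appears.

**Lemma 4.3.** *Let $\beta=5/4$, $x_0\in\Gamma$ and $\rho(x)=(|x-x_0|^2+L^2h^2)^{1/2}$, where $L\ge1$ is a sufficiently large constant. Uniformly in $x_0$ and $\phi\in X$,*
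$$\|\rho^{-\beta}d\|+h\|\rho^{-\beta}\nabla_hd\|\lesssim h^2F,\qquad F:=\|\rho^{-\beta}D^2\phi\|.$$

*Proof.* The constants below are independent of $L$. Note that $|D^k\rho^s|\lesssim\rho^{s-k}$, and that $\rho$ varies by a bounded factor on each triangle.

*Step 1.* We show that
$$\|\rho^\beta D^2\Phi\|\lesssim\|\rho^\beta\Delta\Phi\|\qquad\forall\,\Phi\in X. \tag{4.5}$$
The domain lies in a half plane whose boundary contains $x_0$. Wirtinger's inequality on half circles therefore gives $\|\Psi/\rho\|\le\|\nabla\Psi\|$ for $\Psi\in H^1_0(\Omega)$. For $\Psi=\rho^{1/4}\Phi$ we get
$$\|\nabla\Psi\|^2=(-\Delta\Phi,\rho^{1/2}\Phi)+\|\Phi\nabla\rho^{1/4}\|^2\le\|\rho^\beta\Delta\Phi\|\,\|\nabla\Psi\|+\tfrac1{16}\|\nabla\Psi\|^2.$$
Thus $\|\rho^{\beta-2}\Phi\|+\|\rho^{\beta-1}\nabla\Phi\|\lesssim\|\rho^\beta\Delta\Phi\|$. The $H^2$ estimate for $\rho^\beta\Phi\in X$ yields (4.5).

*Step 2.* Test (4.1) with the function $v\in V_h^0$ given by $v(m_e)=\rho(m_e)^{-2\beta}d(m_e)$. If $\rho_T$ is the value of $\rho$ at the centroid of $T$, then
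$$\|\nabla v-\rho_T^{-2\beta}\nabla d\|_T\lesssim\rho_T^{-2\beta-1}\|d\|_T.$$
By Young's inequality, $\|\rho^{-\beta}\nabla_hd\|\lesssim\|\rho^{-\beta}G_\phi\|+\|\rho^{-\beta-1}d\|$. Using (3.1) and $\rho\ge Lh$, we find
$$h\|\rho^{-\beta}\nabla_hd\|\lesssim h^2F+L^{-1}\|\rho^{-\beta}d\|. \tag{4.6}$$

*Step 3.* Let $\Phi\in X$ solve $-\Delta\Phi=\rho^{-2\beta}d$. Use (3.2) for $\Phi$ with $v=d$, and (4.1) with $v=I_{CR}\Phi$. This gives
$$\|\rho^{-\beta}d\|^2=-(G_\phi,\nabla\Phi)-(G_\Phi,\nabla_hd).$$
By (3.1), (3.3) and (4.5), it follows that $\|\rho^{-\beta}d\|\lesssim h^2F+h\|\rho^{-\beta}\nabla_hd\|$. Insert (4.6) and choose $L$ large. ∎

From now on $E$, $d$, $\sigma$ and $\psi$ belong to the adjoint state $\phi=\theta$.

**Theorem 4.4.** *Assume (R), and let $x_0\in\Gamma$. On any boundary edge containing $x_0$,*
$$|E|\lesssim hM(r(x_0)+h). \tag{4.7}$$
*If $R\ge h$ and $D=\Omega\cap B(x_0,R)$ is a half disc, then*
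$$\inf_{c\in\mathbb R}\|\psi-c\|_D\lesssim h^{7/4}R^{5/4}M(r(x_0)+h). \tag{4.8}$$

*Proof.* Put $t=r(x_0)+h$. Where $r\ge t/2$ we have $|D^2\theta|\lesssim M(t)$, and $\|\rho^{-\beta}\|\lesssim h^{1-\beta}$. Where $r<t/2$ we have $\rho\gtrsim t$, and the $L_2$ norm of $M(r)$ over that set is $O(tM(t))$. Hence $F\lesssim h^{1-\beta}M(t)$.

On the triangle at the given edge, Lemma 4.3 and (3.1) give
$$|E|\le|\sigma|\lesssim h^{\beta-1}\|\rho^{-\beta}\sigma\|\lesssim h^\beta F.$$
This is (4.7).

Extend $\mathbf q\in H^1_0(D)^2$ by zero. Then
$$(\nabla_hd,\mathbf q)=-(d,\operatorname{div}\mathbf q)+\sum_T\sum_{e\subset\partial T}\int_e(d-d(m_e))(\mathbf q-\mathbf q_e)\cdot n\,ds.$$
The double sum is $O(h\sum_T\|\nabla d\|_T|\mathbf q|_{1,T})$. On the triangles meeting $D$ we have $\rho\lesssim R$. So Lemma 4.3 and (3.3) give
$$|(\operatorname{curl}\psi,\mathbf q)|\lesssim R^\beta h^2F\,|\mathbf q|_{1,D}.$$
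Now (4.8) follows from the scale invariant inequality of Nečas [10, Chapter I, §2],
$$\inf_c\|\psi-c\|_D\lesssim\sup_{\mathbf q\in H^1_0(D)^2}\frac{(\operatorname{curl}\psi,\mathbf q)}{|\mathbf q|_{1,D}}.\qquad∎$$

We need the interior estimate of Nitsche and Schatz [14, Theorem 5.1], in scaled form. Let $\zeta_0$ be continuous, piecewise linear and discrete harmonic on a quasi-uniform mesh of size $h$ covering a disc $B_{6R}$, with $R/h$ sufficiently large. Then, on concentric discs,
$$\|\zeta_0\|_{B_{2R}}+R\|\nabla\zeta_0\|_{B_{2R}}\lesssim R^{-1}\|\zeta_0\|_{H^{-1}(B_{4R})}, \tag{4.9}$$
where the last norm is dual to $|\cdot|_{1,B_{4R}}$ on $H^1_0(B_{4R})$.

The following superconvergence result is the core of the article.

**Theorem 4.5.** *Assume (R), and let the meshes be two-step. For $0\le t\le t_0$,*
$$h^{-1}\sum_{p:\ r(p)\ge t}\langle E,\phi_p\rangle^2\lesssim h^3M(t+h)^2 .$$

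*Proof.* Let $p^-$ and $p^+$ be the boundary neighbours of $p$. Since $E=\psi'$ is edgewise constant,
$$\langle E,\phi_p\rangle=\tfrac12\big(\psi(p^+)-\psi(p^-)\big). \tag{4.10}$$

The exceptional vertices contribute $O(h^3M(t+h)^2)$ by (4.7). Cover the other vertices in the sum by Whitney discs $B(x_i,R_i)$ centred at such vertices, with $R_i=\kappa r_\Sigma(x_i)/8$. We choose them so that the discs $B(x_i,8R_i)$ have bounded overlap, and each dyadic interval contains $O(1)$ of the radii. By enlarging $K$, we make $R_i/h$ as large as needed.

Fix one disc $B(x_0,R)$ of the cover and put $D_k=\Omega\cap B(x_0,kR)$. Define
$$\delta v=\frac{v(\cdot+2\ell\tau)-v}{2\ell}.$$
By the two-step property, $\delta\psi$ is continuous and piecewise linear on $D_7$. Moreover, if $\chi\in W_h$ is supported in $\bar D_6$, then $\chi(\cdot-2\ell\tau)\in W_h$. Testing (4.2) with both functions and subtracting gives
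$$(\nabla\delta\psi,\nabla\chi)=-\sum_eb_e(\delta\theta)[\![\nabla\chi]\!]_e .$$

Let $\zeta\in W_h$ be the solution of (4.2) on $\Omega$ with mean zero, for the data $b_e=b_e(\delta\theta)$ if $e\subset\bar D_6$ and $b_e=0$ otherwise. We have $|\delta\theta|_{2,D_7}\lesssim|\theta|_{3,D_8}$. So Lemma 4.1 and (3.1) yield
$$\|\zeta\|+h^{1/2}\|\zeta\|_\Gamma\lesssim h^2|\theta|_{3,D_8}. \tag{4.11}$$

The remainder $\zeta_0=\delta\psi-\zeta$ satisfies $(\nabla\zeta_0,\nabla\chi)=0$ for all $\chi\in W_h$ supported in $\bar D_6$, including those that do not vanish on $\Gamma$. Its even reflection across $\Gamma$ is therefore discrete harmonic on the reflected mesh. Moving the difference quotient onto the test function gives, for every constant $c$,
$$\|\zeta_0\|_{H^{-1}(B_{4R})}\lesssim\|\psi-c\|_{D_5}+R\|\zeta\|.$$
By (4.9) and the scaled trace inequality,
$$\|\zeta_0\|_{\Gamma\cap\bar D_2}\lesssim R^{-3/2}\|\psi-c\|_{D_5}+R^{-1/2}\|\zeta\|.$$
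Together with (4.8) and (4.11), this gives
$$\|\delta\psi\|_{\Gamma\cap\bar D_2}\lesssim h^{3/2}\Big(|\theta|_{3,D_8}+(h/R)^{1/4}M(t+h)\Big). \tag{4.12}$$

For $p\in B(x_0,R)$, identity (4.10) reads $\langle E,\phi_p\rangle=\ell\,\delta\psi(p^-)$. The contribution of these vertices is thus bounded by a constant times the square of (4.12).

It remains to sum over the cover. The sets $D_8$ have bounded overlap and lie in $\{r\ge(t+h)/4\}$, so (2.3) controls the first term. The second is controlled by the geometric sum $\sum_i(h/R_i)^{1/2}\lesssim1$. ∎

## 5 Discrete Control Problem and Error Estimate

Let $\bar z_h$ be the unique minimizer of
$$\frac12\|y_{f,h}+S_hz-y_d\|^2+\frac\alpha2\|z\|_\Gamma^2\quad\text{over}\quad Z_{h,ad}=\{z\in Z_h:P_0z\in U_{ad}\}. \tag{5.1}$$
Put $\bar u_h=P_0\bar z_h$ and $\bar y_h=y_{f,h}+S_h\bar z_h$.

For odd $N$ this is the method of [7], with admissible piecewise constants $U_h\cap U_{ad}$, and $\bar z_h=\tilde P_1\bar u_h$ is the enriched control. The formulation (5.1) and our results do not depend on the parity of $N$. We estimate
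$$\mathrm{err}_h=\|\bar u-\bar z_h\|_\Gamma+\|\bar y-\bar y_h\|,$$
which also bounds $\|P_0\bar u-\bar u_h\|_\Gamma$.

**Lemma 5.1.** *Let $v\in Z_{h,ad}$, $\xi=\bar z_h-v$ and $\eta=y_{f,h}+S_hv-\bar y$. Then*
$$\alpha\|\xi\|_\Gamma^2+\alpha\int_\Gamma|\mu||\bar u_h-\bar u|\,ds\le\langle E,\xi\rangle+\alpha\langle P_0\bar u-v,\xi\rangle+\alpha\langle\mu,\bar u-P_0v\rangle+\tfrac14\|\eta\|^2. \tag{5.2}$$
*Moreover,*
$$\|\eta\|\lesssim\|\bar u-v\|_\Gamma+h^{3/2}\|v'\|_\Gamma+h^2,\qquad\mathrm{err}_h\lesssim\|\bar u-v\|_\Gamma+\|\xi\|_\Gamma+\|\eta\|.$$

*Proof.* Discrete optimality gives $\alpha\langle\bar z_h,\xi\rangle+(\bar y_h-y_d,S_h\xi)\le0$. Insert $\bar y_h-y_d=S_h\xi+\eta-\Delta\theta$ and use (4.4). This yields
$$\alpha\|\xi\|_\Gamma^2\le\langle\partial_n^h\theta-\alpha v,\xi\rangle+\tfrac14\|\eta\|^2.$$
Now $\partial_n^h\theta=E+\alpha P_0\bar u+\alpha P_0\mu$, and
$$\langle P_0\mu,\xi\rangle=\langle\mu,\bar u_h-\bar u\rangle+\langle\mu,\bar u-P_0v\rangle.$$
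So (2.2) gives (5.2). The other two bounds follow from Lemma 4.2 and the identity $\eta=(S_h-S)v+S(v-\bar u)+y_{f,h}-y_f$. ∎

**Theorem 5.2.** *The following hold on any quasi-uniform family.*

*(a) For $f,y_d\in L_2(\Omega)$, we have $\mathrm{err}_h+\|\bar u-\bar u_h\|_\Gamma\lesssim h^{1/2}$ and $\|\bar z_h\|_{H^{1/2}(\Gamma)}\lesssim1$.*

*(b) Under (R), we have $\mathrm{err}_h\lesssim h\|M(r+h)\|_\Gamma$. This is $O(h)$ if $\lambda>3/2$, $O(h|\log h|^{1/2})$ if $\lambda=3/2$, and $O(h^{\lambda-1/2})$ if $\lambda<3/2$.*

*Proof.* (a) Take Carstensen's quasi-interpolant [4],
$$v=\sum_p\bar u_p\phi_p,\qquad\bar u_p=\frac{\langle\bar u,\phi_p\rangle}{\langle1,\phi_p\rangle},$$
and define $\mu_p$ in the same way. Then $v\in Z_{h,ad}$, $\|v\|_{H^{1/2}(\Gamma)}\lesssim1$ and $\|\bar u-v\|_\Gamma+h\|v'\|_\Gamma\lesssim h^{1/2}$. Since $\bar u,\mu\in H^{1/2}(\Gamma)$,
$$\langle\mu,\bar u-P_0v\rangle=\sum_p\langle\mu-\mu_p,(\bar u-\bar u_p)\phi_p\rangle+\langle\mu-P_0\mu,v-P_0v\rangle\lesssim h.$$
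Lemma 5.1, (4.3) and $\|\bar u-P_0\bar u\|_\Gamma\lesssim h^{1/2}$ give $\|\xi\|_\Gamma\lesssim h^{1/2}$ and both error bounds. An inverse estimate gives $\|\xi\|_{H^{1/2}(\Gamma)}\lesssim1$.

(b) Let $v\in Z_{h,ad}$ be the nodal interpolant of $\bar u$. On each boundary edge $e$,
$$|\bar u-v|+|\bar u-P_0v|+|P_0\bar u-v|+h|v'|\lesssim\operatorname{osc}_ew\lesssim hM(r+h). \tag{5.3}$$
If $e$ contains no contact point, then $\mu=0$ or $\bar u$ is constant on $e$, so $\mu(\bar u-P_0v)=0$ there. Otherwise $|\mu|\le\operatorname{osc}_ew$ on $e$. Now apply Lemma 5.1 and (4.7). ∎

**Theorem 5.3.** *Assume (R), and let the meshes be quasi-uniform and two-step. Then*
$$\|\bar u-\bar z_h\|_\Gamma+\|\bar y-\bar y_h\|\lesssim h^{3/2}M(h)\simeq\begin{cases}h^{3/2},&\omega<\pi/2,\\ h^{3/2}|\log h|,&\omega=\pi/2,\\ h^{\pi/\omega-1/2},&\omega>\pi/2.\end{cases}$$
*If $0\notin[u_a,u_b]$, or if $\theta_s=0$, the error is $O(h^{3/2})$ for every $\omega<\pi$.*

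*Proof.* For the general bound put $t=0$. This also covers $\theta_s=0$, where $M=1$. If $0\notin[u_a,u_b]$, recall that $w$ vanishes at the corners. We can then fix $0<t\le t_0$ and $c_0>0$ such that $\bar u$ is constant and $|\mu|\ge c_0$ on $\Gamma\cap\{r\le2t\}$. In both cases it suffices to prove $\mathrm{err}_h\lesssim h^{3/2}M_*$, where $M_*=M(t+h)$.

*Step 1: interpolation terms.* Let $v$ be the nodal interpolant of $\bar u$. We claim that
$$\|\bar u-v\|_\Gamma^2+h^3\|v'\|_\Gamma^2+|\langle\mu,\bar u-P_0v\rangle|+h^{-1}\sum_p\langle P_0v-v,\phi_p\rangle^2\lesssim h^3M_*^2. \tag{5.4}$$

Patches $\omega_p$ on which $\bar u$ is constant contribute nothing. On the others $r\ge t$, so the right side of (5.3) is $O(hM_*)$. This bounds the term with $v'$, and also all contributions of the $O(1)$ exceptional patches.

Each remaining patch is a segment in $\{r\ge(t+h)/2\}$ made of two edges of equal length $\ell$. Let $v'_-$ and $v'_+$ be the slopes of $v$ on these edges. Then, on $\omega_p$,
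$$|\bar u-v|\le h\operatorname{osc}_{\omega_p}\bar u',\qquad|\langle P_0v-v,\phi_p\rangle|=\frac{\ell^2}{12}|v'_+-v'_-|\le h^2\operatorname{osc}_{\omega_p}\bar u'.$$
The integral of $|\mu(\bar u-P_0v)|$ over $\omega_p$ vanishes unless the patch contains a contact point. In that case it is $O(h^3\|w'\|^2_{L_\infty(\omega_p)})$. Split these patches into three families of disjoint segments and apply Lemma 2.1. This proves (5.4).

It follows that $\|\eta\|\lesssim h^{3/2}M_*$ and
$$\langle P_0\bar u-v,\xi\rangle=\langle P_0(\bar u-v),\xi\rangle+\sum_p\xi(p)\langle P_0v-v,\phi_p\rangle\lesssim h^{3/2}M_*\|\xi\|_\Gamma.$$

*Step 2: the normal derivative.* Write $\xi=\xi_1+\xi_2$ with $\xi_1=\sum_{r(p)\ge t}\xi(p)\phi_p$. Theorem 4.5 gives
$$|\langle E,\xi_1\rangle|\lesssim h^{3/2}M_*\|\xi\|_\Gamma.$$
If $t=0$, then $\xi_2=0$.

If $t>0$, we use $\langle E,\xi_2\rangle=\langle E,P_0\xi_2\rangle$. On edges with both end points in $\{r<t\}$ we have $P_0\xi_2=\bar u_h-\bar u$. By (4.7), $|E|\lesssim hM(h)$, which tends to zero because $\lambda>1$. For small $h$ we thus have $|E|\le\alpha|\mu|$ on these edges, and the integral on the left of (5.2) absorbs their contribution. There remain two edges per corner. On them $|E|\lesssim h$, so they contribute $O(h^{3/2}\|\xi\|_\Gamma)$.

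Inserting both steps into (5.2) gives $\|\xi\|_\Gamma^2\lesssim h^{3/2}M_*\|\xi\|_\Gamma+h^3M_*^2$. Lemma 5.1 completes the proof. ∎

**Remark 5.4.** No function in $Z_h$ attains higher powers of $h$ in general. Suppose that a fixed contact point with $w'\ne0$ lies in the middle third of an edge. By scaling, $\bar u$ has $L_2$ distance $\gtrsim h^{3/2}$ from the linear functions on that edge. Likewise, if $\lambda<2$, $u_a<0<u_b$ and the leading singularity is present, the distance on an edge at that corner is $\gtrsim h^{\lambda-1/2}$. We do not claim that the logarithm for $\omega=\pi/2$ is necessary.

## 6 Lower Bounds

Let $\Omega=(0,1)^2$, $f=0$ and $u_a<0<u_b$, and set
$$\theta=\big(x_1(1-x_1)x_2(1-x_2)\big)^2,\qquad g=-\Delta\theta,\qquad y_d=-g.$$
Since $\partial_n\theta=0$, the optimal pair is $\bar u=0$, $\bar y=0$, and $\theta$ is the adjoint state. We may take $M=1$. Note that
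$$\gamma:=\int_0^1g(x_1,0)\,dx_1=-\frac1{15}\ne0.$$

Divide $\Omega$ into squares of side $H=1/n$, and consider the following meshes.

- In the Union Jack mesh $\mathcal U_n$, the diagonals join the vertices $(iH,jH)$ with $i+j$ even. For $n$ a power of two, it arises from two triangles by uniform bisection.
- In the mesh $\mathcal F_n^k$, all diagonals have slope $-1$. Each triangle with an edge on $\{x_2=0\}$ is then cut from its apex into $k$ triangles with equal bases.

The families $\mathcal U_n$ and $\mathcal F^2_n$ are two-step, so $\mathrm{err}_h\lesssim h^{3/2}$ on both. Along the bottom side, $\mathcal F_n^3$ repeats after three edges.

**Theorem 6.1.** *For these data and large $n$, the following hold.*

*(a) On $\mathcal U_n$, the control $u_h^c$ of the conforming linear method [1, 6] satisfies $\|\bar u-u_h^c\|_\Gamma\gtrsim h$.*

*(b) On $\mathcal F_n^2$, let $Q_h:U_h\to L_2(\Gamma)$ be any linear map with $P_0Q_h=I$. Let $u_h^Q$ minimize $\frac12\|S_hu-y_d\|^2+\frac\alpha2\|Q_hu\|^2_\Gamma$ over $U_h\cap U_{ad}$. Then*
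$$\|\bar u-Q_hu_h^Q\|_\Gamma\gtrsim h/\|Q_h\|.$$

*(c) On $\mathcal F^3_n$, we have $\|\bar u-\bar z_h\|_\Gamma\simeq h$.*

By (b), an enrichment can reach order $3/2$ on $\mathcal F_n^2$ only if $\|Q_h\|\gtrsim h^{-1/2}$. The choice $Q_h=I$ is the method of [8]. For odd $n$, the mesh $\mathcal F_n^2$ has an odd number $N=5n$ of boundary edges. In (c), halving one edge of the top side makes $N$ odd and does not affect the proof.

*Proof.* Each method minimizes $\frac12\|Au+g\|^2+\frac\alpha2\|Qu\|_\Gamma^2$ over a convex set, with $\|u\|_\Gamma\le\|Qu\|_\Gamma$. In (a) and (c), $Q=I$. In (b) and (c), $A=S_h$. In (a), $A$ is the conforming discrete harmonic extension. In all cases $\|Au\|\lesssim\|u\|_\Gamma$, by Lemma 4.2 or [1, (3.9)].

Let $u_*$ be the minimizer, and let $v$ be a discrete control with $\|v\|_{L_\infty(\Gamma)}\lesssim1$. For a fixed small $\varepsilon>0$, both $\pm\varepsilon v$ are admissible. Testing the optimality condition with them gives
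$$|(g,Av)|\lesssim\|Q\|\,\|Qu_*\|_\Gamma.$$
It therefore suffices to find such a $v$ with $|(g,Av)|\gtrsim h$.

(a) The stiffness matrix is the five point stencil. Hence the function $\chi\in W_h$ with
$$\chi(iH,jH)=(-1)^i\nu^j,\qquad\nu=3-2\sqrt2,$$
is discrete harmonic. Let $v$ be its trace. The hat function at an interior vertex has integral $H^2(1+(-1)^{i+j}/3)$, and the integral is half of this for $j=0$, $0<i<n$. The other boundary vertices contribute $O(H^2)$ to $(g,\chi)$. So does replacing $g$ by $g(iH,0)$ on the support of each hat function. Since $\sum_i(-1)^ig(iH,0)=O(1)$, we find
$$(g,\chi)=\frac{H\gamma}3\Big(\frac12+\sum_{j\ge1}(-\nu)^j\Big)+O(H^2)=\frac{H\gamma}{6\sqrt2}+O(H^2).$$

(b) A CR function is discrete harmonic exactly when the normal component of its gradient is continuous across the interior edges. Scale each square of the bottom row to $[0,2]^2$. Define $Y\in V_h$ by the following values in every such square, and by zero at all other midpoints.

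| midpoint | $(\frac12,0)$ | $(\frac32,0)$ | $(0,1)$ | $(\frac12,1)$ | $(2,1)$ |
|---|---|---|---|---|---|
| value | $11$ | $-11$ | $2$ | $3$ | $2$ |

From left to right, the scaled gradients on the three triangles are $(2,-8)$, $(-6,8)$ and $(2,0)$. Above the bottom row, $Y=0$. Every jump of the gradient is parallel to the edge across which it occurs. Hence $Y=S_hv$, where $v\in U_h$ consists of the boundary edge means of $Y$. The mean of $Y$ over each bottom square is $1$, so $(g,S_hv)=H\gamma+O(H^2)$.

(c) The upper bound is Theorem 5.2(b). For the lower bound, scale the bottom squares to $[0,3]^2$. Define $Y\in V_h$ by the following values, and by zero at all other midpoints.

| midpoint | $(\frac12,0)$ | $(\frac32,0)$ | $(\frac52,0)$ | $(1,\frac32)$ |
|---|---|---|---|---|
| value | $-3$ | $8$ | $-5$ | $1$ |

The scaled gradients on the three lower triangles are $(0,2)$, $(2,-4)$ and $(-2,2)$, and $Y=0$ elsewhere. Again $Y$ is discrete harmonic. Its mean over each bottom square is $1/9$.

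Let $v\in Z_h$ take the values $-16,10,6$ periodically along the bottom side, starting at the origin, and let it vanish at all other vertices. Then $P_0v$ agrees with the boundary edge means of $Y$, except on the lowest edge of each vertical side. Here $\partial_n^h\theta=E=O(h)$ by (4.7). By (4.4), these two edges therefore contribute $O(h^2)$ to $(g,S_hv)$. We conclude that $(g,S_hv)=H\gamma/9+O(H^2)$. ∎
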